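# The Value of Numerical Scores in the Secretary Problem with Costly Interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** An administrator with commitment power wants to hire a best one of $N$ applicants who arrive in random order. Interview results are public, and an interview costs the applicant a fixed fraction $c\in(0,1)$ of the job value. Li and Toda showed that learning from ranks succeeds with probability of order $N^{-c}$. We let the administrator use numerical scores from a known $M$-point scale, with ties allowed and no knowledge of their distribution. The best worst-case success probability is $\exp(-\Theta(\min\{\log N,\sqrt{\log M}\}))$. It is $N^{-c+o(1)}$ if and only if $\log M/(\log N)^2\to\infty$. For plans in which applicants attend when their score clears a cutoff, we determine the exponent to first order in every regime with $N,M\to\infty$. When $\log M$ is at most an explicit multiple of $(\log N)^2$, this exponent is $\sqrt{2(-\log(1-c)-c)\log M}$.

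## 1 Introduction

How much does an employer gain by grading candidates rather than only ranking them? In the classical secretary problem the gain is limited, because ranks alone find the best of $N$ applicants with probability at least $1/e$. That solution, however, relies on early applicants attending interviews that cannot lead to a job.

Li and Toda (2022) remove this assumption. In their game an applicant sees the earlier interview results and pays a cost $c$ to produce his own, so he attends only if he will be hired with probability at least $c$. Every observation therefore risks ending the search. In their full learning equilibrium, the administrator interviews each applicant who beats the current record. There are about $\log N$ records, and the success probability decays like $N^{-c}$.

Their optimality argument treats an interview result as containing no information beyond its rank. Yet the results are numbers, and the strategies may depend on those numbers. The administrator can ask an applicant to beat the record by a wide margin, and she loses nothing but time when he declines. She can even invite an arbitrary set of scores. This leaves open whether the power law is caused by incentives or by the restriction to ranks.

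We answer this question for scores on a scale $\{1,\dots,M\}$, evaluating a plan by its success probability on the worst profile of scores. For fixed $c\in(0,1)$, the optimal guarantee $\pi(N,M)$ satisfies
$$-\log \pi(N,M)=\Theta\left(\min\{\log N,\sqrt{\log M}\}\right)\qquad (N,M\to\infty).$$
Moreover, $\pi(N,M)=N^{-c+o(1)}$ exactly when $\log M/(\log N)^2\to\infty$. The power law thus survives every use of the numbers, but only if a score has many more than $(\log N)^2$ digits. If the scale is polynomial in $N$, the decay is slower than every power of $N$.

For cutoff plans we also find the leading constant in the exponent, at all relative sizes of $N$ and $M$. Writing $\lambda=-\log(1-c)$, the best guarantee among these plans is
$$\exp\left(-(1+o(1))\sqrt{2(\lambda-c)\log M}\right)\quad\text{if}\quad \log M\le \frac{\lambda-c}{2\lambda^2}(\log N)^2 .$$
The plan that attains it asks applicants to beat the record by a margin that shrinks exponentially over time. We do not determine the corresponding constant for unrestricted plans.

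### 1.1 Related literature

The game and the rate $N^{-c}$ are due to Li and Toda (2022), which is the closest work. We keep their timing, disclosure and incentives, and replace their belief over rank orders by a worst case over profiles.

Whether numbers help when observation is free is the question behind the game of googol; see Ferguson (1989) and Gnedin (1994). Moran, Snir and Manber (1985) and Correa et al. (2019) use Ramsey's theorem to reduce numerical algorithms to ordinal ones. Gravin, Sun and Tang (2023) ask how large the scale must be for such a reduction, and we borrow that question. Their general bound is a tower of exponentials, and their bound for googol is of order $(N/\varepsilon)^N$. In these papers every value is observed. Here the administrator chooses which values to observe, so the numbers affect the rate of decay itself.

Babaioff et al. (2011) use descending posted prices against an unknown distribution, and Kleinberg and Leighton (2003) study a search in which one of the two answers is much more costly than the other. Our plan builds on both ideas. Hoefer and Schewior (2023) study threshold tests with a known distribution, and Lehrer and Li (2026) study Bayesian search with censored observations. Neither concerns incentives to be observed. Finally, our bound for unrestricted plans uses the fact that a function on a binary tree looks alike on the two sides of a node of random depth. Drucker (2013) uses this device for prediction.

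## 2 Model

Throughout, $c\in(0,1)$ is fixed, $N,M\ge2$, and logarithms are natural.

**Agents.** There is an administrator and there are $N$ applicants. A *profile* is a multiset of $N$ abilities in $\{1,\dots,M\}$. The applicants arrive in uniformly random order, and $\theta_n$ denotes the ability of the $n$th.

**Actions.** Applicant $n$ either attends the interview and produces the output $y_n=\theta_n$, or declines and produces $y_n=0$. The administrator then accepts him, which ends the game, or rejects him permanently. She may accept an applicant who declined.

**Payoffs.** An applicant receives $1$ if accepted and pays $c$ if he attends. (Nothing changes if acceptance without an interview is worth $0$.) The administrator *succeeds* if she accepts an applicant whose ability is the largest in the profile.

**Information.** The numbers $N,M,c$ and all past outputs are public. Each applicant knows his own ability. Nobody knows the profile.

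**Strategies.** The administrator commits to acceptance probabilities $\sigma_n(y_1,\dots,y_n)$. Applicant $n$ attends when $\theta_n$ belongs to a set $A_n(y_1,\dots,y_{n-1})$. Both may also depend on a public random draw made before the game.

**Definition 1.** A *plan* is a collection $(\sigma_n,A_n)_{n=1}^N$ in which every applicant best responds at every history. It is a *cutoff plan* if every $A_n$ has the form $\{\theta:\theta\ge z\}$. The *guarantee* of a plan is its smallest success probability over all profiles. We write $\pi(N,M)$ for the supremum of the guarantee over all plans, and $\pi^{\rm cut}(N,M)$ for the supremum over cutoff plans.

The only consequence of best responses that our impossibility results use is
$$\theta\in A_n(y_1,\dots,y_{n-1})\implies \sigma_n(y_1,\dots,y_{n-1},\theta)\ge c. \tag{2.1}$$

## 3 The falling margin plan

We first check that the rate of Li and Toda remains available when there are ties.

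**Proposition 3.1.** $\pi^{\rm cut}(N,M)\ge c(1-c)N^{-c}$.

*Proof.* Accept with probability $c$ any applicant whose output is positive and exceeds all earlier outputs, and reject everyone else. If ties are broken at random, every attendee is a record. The record indicators are independent with means $1/n$. The success probability is therefore at least $c\prod_{n=1}^N(1-c/n)$. Now use $1-c/n\ge(1-1/n)^c$ for $n\ge2$. ∎

To describe what scores add, let $\lambda=-\log(1-c)$ and
$$D(\gamma)=\gamma\log\frac{\gamma}{c}+(1-\gamma)\log\frac{1-\gamma}{1-c},\qquad 0\le\gamma\le c .$$
This function is convex and decreases from $\lambda$ to $0$. Let $\psi$ be its inverse on $[0,\lambda]$, and set $\psi=0$ on $(\lambda,\infty)$. For $\nu,L>0$ and $\delta\ge0$, define
$$\Lambda(\nu,L)=\inf_{\mu>0}\left\{\mu L+\int_0^\nu\psi(\mu r)\,dr\right\},\qquad \varphi(\delta)=-\log(1-c+ce^{-\delta}).$$

**Lemma 3.1.**

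1. We have $\varphi(\delta)\le D(\gamma)+\gamma\delta$. For $0<\gamma<c$, equality holds at $\delta=-D'(\gamma)$.
2. The function $\Lambda$ is positive and nondecreasing in both arguments, and $\Lambda(t\nu,t^2L)=t\Lambda(\nu,L)$ for $t>0$.
3. We have $\Lambda(\nu,L)\le\sqrt{2(\lambda-c)L}$, with equality if $L\le(\lambda-c)\nu^2/(2\lambda^2)$.
4. We have $\Lambda(\nu,L)<c\nu$, and $\Lambda(\nu,L)/\nu\to c$ as $L/\nu^2\to\infty$.

This lemma and the longer arguments below are proved in Appendix A.

**Definition 2.** Let $R=\lceil\log M\rceil+4$. The *falling margin plan* is constructed as follows.

1. Draw $N$ independent uniform times in $[0,1]$ and assign them to the applicants in increasing order. Divide $[0,1/(R+1)]$ into $R$ rounds of equal length.
2. At the start of a round, let $b$ be the highest output so far, with $b=0$ initially. When a fraction $s$ of the round has elapsed, post the cutoff
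$$b+e^{R(1-s)-1}.$$
Once somebody attends, withdraw the cutoff until the next round.
3. Accept an applicant with probability $c$ if his output meets a posted cutoff, and reject him otherwise.

It is a best response to attend exactly when one's ability meets a posted cutoff, so this is a cutoff plan.

**Theorem 1.** *On every profile, the falling margin plan succeeds with probability at least*
$$\frac{c(1-c)^4}{44R^{10}}\,e^{-\Lambda(\log N,\log M)} .$$

Here is the idea. If about $e^r$ applicants lie above the cutoff, then the cutoff is unlikely to fall much further before one of them appears. Successive records can therefore both have rank near $e^r$ only if the gaps between them shrink by a factor of roughly $e^{-r}$. Gaps lie between $1$ and $M$, so the logarithms of the ranks of the attendees add up to at most about $\log M$. These logarithms also fall by at least a constant per interview on average. This leaves room for only $O(\sqrt{\log M})$ interviews.

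## 4 Limits to learning

The next theorem bounds every plan, including those that invite arbitrary sets of scores or accept applicants unseen.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $A=A(\varepsilon)$ and $C=C(\varepsilon,c)$ such that, for all $N,M$,*
$$\pi(N,M)\le C\exp\left(-(1-\varepsilon)c\min\left\{\log N,\frac{\sqrt{\log M}}{A}\right\}\right).$$

For cutoff plans we can match the exponent of Theorem 1.

**Proposition 4.1.** *Fix $\nu_0,L_0>0$. If $T\to\infty$, $\log N\ge\nu_0T$ and $\log M\ge L_0T^2$, then*
$$-\log\pi^{\rm cut}(N,M)\ge(\Lambda(\nu_0,L_0)-o(1))T .$$

Both proofs divide the applicants into levels of decreasing size, each of which hides the levels above it. In both, abilities are independent draws from a randomly chosen distribution. The bounds therefore also hold when the administrator knows that abilities are i.i.d. from an unknown distribution.

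Against cutoffs, each level can be placed at a single score. This fails against general plans, because inviting a random set of scores excludes a large level as easily as a small one. For Theorem 2 we instead spread out each level so that it imitates the levels above it, except at one binary digit in a secret position.

## 5 Asymptotic behavior

We now combine the bounds.

**Theorem 3.**

1. *As $\min\{N,M\}\to\infty$, we have $-\log\pi(N,M)=\Theta(\min\{\log N,\sqrt{\log M}\})$, with constants depending only on $c$.*
2. *Let $M=M(N)$ and $N\to\infty$. Then $\pi(N,M)=N^{-c+o(1)}$ if and only if $\log M/(\log N)^2\to\infty$.*

*Proof.* In the first claim, the upper bound on $-\log\pi$ follows from Proposition 3.1, Theorem 1 and Lemma 3.1(3). The lower bound is Theorem 2 with $\varepsilon=1/2$.

If $\log M/(\log N)^2\to\infty$, then for each $\varepsilon$ the minimum in Theorem 2 is eventually $\log N$. Together with Proposition 3.1, this gives $\pi=N^{-c+o(1)}$. Otherwise $\log M\le\alpha(\log N)^2$ along a subsequence, for some $\alpha>0$. Along it, Theorem 1 gives $\pi\ge N^{-\Lambda(1,\alpha)-o(1)}$, and $\Lambda(1,\alpha)<c$ by Lemma 3.1(4). ∎

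**Theorem 4.** *As $\min\{N,M\}\to\infty$,*
$$-\log\pi^{\rm cut}(N,M)=(1+o(1))\,\Lambda(\log N,\log M).$$
*In particular, the right-hand side is $(1+o(1))\sqrt{2(\lambda-c)\log M}$ whenever $\log M\le(\lambda-c)(\log N)^2/(2\lambda^2)$.*

For example, take $c=0.1$. The exponent for cutoff plans is about $0.1035\sqrt{\log M}$ as long as $\log M\le0.24(\log N)^2$. It then rises toward $0.1\log N$ as the scale becomes finer. We have not optimized the prefactor in Theorem 1, so these are statements about rates and not numerical guarantees for small pools.

We close with two variations of the model.

*Underperformance.* Suppose an attendee may produce any output in $\{1,\dots,\theta_n\}$, and indifferent applicants attend. The payoff from attending is then nondecreasing in ability, so attendance always follows a cutoff. The proof of Proposition 4.1 still applies, since it only needs an output to be determined by the applicant's ability and the public history. Full performance remains a best response in the plans of Section 3. Theorem 4 therefore gives the exponent over all plans in this variation.

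*Distinct abilities.* Suppose $M\ge 2N$ and profiles have no ties. The optimal guarantee then lies between $\pi(N,M)$ and $\pi(N,\lfloor M/N\rfloor)$, and likewise for cutoff plans. For the second bound, draw a public random permutation $(k_1,\dots,k_N)$ of $\{1,\dots,N\}$ and apply a plan for distinct abilities to $N(\theta_n-1)+k_n$. Hence Theorems 3 and 4 also hold without ties whenever $\log M/\log N\to\infty$.

## A Proofs

### A.1 Proof of Lemma 3.1

(1) For $\gamma=0$ the claim is $\varphi\le\lambda$, which is clear. For $\gamma>0$, apply Jensen's inequality to
$$\log\left((1-\gamma)\frac{1-c}{1-\gamma}+\gamma\frac{ce^{-\delta}}{\gamma}\right).$$
Equality holds when the two ratios agree, that is, when $\delta=\log\frac{c(1-\gamma)}{(1-c)\gamma}=-D'(\gamma)$.

(2) Monotonicity is clear, and the scaling follows by replacing $\mu$ with $\mu/t$. Separating $\mu\ge1$ from $\mu<1$ gives $\Lambda\ge\min\{L,\int_0^\nu\psi\}>0$.

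(3) Direct integration gives $\int_0^\lambda\psi=\int_0^cD=(\lambda-c)/2$. The expression minimized in $\Lambda$ is thus at most $\mu L+(\lambda-c)/(2\mu)$, with equality for $\mu\ge\lambda/\nu$. This bound has minimum $\sqrt{2(\lambda-c)L}$, attained at $\mu^*=\sqrt{(\lambda-c)/(2L)}$. The original expression is convex in $\mu$ because $\psi$ is convex. So $\mu^*$ also minimizes it when $\mu^*>\lambda/\nu$. The boundary case follows because (2) makes $\Lambda$ continuous.

(4) By scaling, take $\nu=1$. Since $D'(c)=0$, we have $(c-\psi(s))/s\to\infty$ as $s\to0$. Hence, for small $\mu$,
$$\mu L+\int_0^1\psi(\mu r)\,dr\le c+\mu L-\tfrac12\bigl(c-\psi(\mu/2)\bigr)<c .$$
Also $\Lambda(1,L)\ge\min\{\mu_0L,\psi(\mu_0)\}$ for every $\mu_0>0$. Let $L\to\infty$ and then $\mu_0\to0$. ∎

### A.2 Proof of Theorem 1

Fix a profile and label its members. Their times are independent and uniform on $[0,1]$. Put
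$$\rho=1+1/R,\qquad a=R^{-3},\qquad W=R^4,\qquad \eta=e^{-aW}=e^{-R}.$$
In the *Poisson game*, the same plan is used, but each member arrives at the points of an independent Poisson process of rate $\rho$.

**Lemma A.1.** *The success probability is at least $1/e$ times the success probability in the Poisson game.*

*Proof.* Describe a successful play by the labels and times of its $k\le R$ attendees. The labels are distinct, because the attendees' abilities strictly increase. Given this description, let $e_i\le1/(R+1)$ be the total time during which member $i$ meets a posted cutoff.

Apart from the common factor $c(1-c)^{k-1}$, the play has density $\rho^k\prod_i e^{-\rho e_i}$ in the Poisson game. In the original game it has density $\prod(1-e_i)$, where the product is over non-attendees. We have $1-e_i\ge e^{-e_i/(1-e_i)}\ge e^{-\rho e_i}$ and $\rho^k\le e$. Integrating over successful plays proves the claim. ∎

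We now work in the Poisson game. Consider a round that starts with record $b$. By the time the scheduled cutoff has fallen to $z\ge b+1/e$, the cumulative hazard of an attendance is
$$a\sum_{i:\theta_i>z}\log\frac{\theta_i-b}{z-b}. \tag{A.1}$$
In particular, each member above $b$ contributes at least $a$ over the whole round. We also use the following fact.

(M) *The probability that a given member is the attendee of a round is nondecreasing in his ability.*

Indeed, this probability is $\rho$ times the integral of the probability that nobody has yet attended, taken over the times at which he meets the scheduled cutoff. That set of times grows with ability.

Let $Q(y)$ be the number of members with ability at least $y$. We divide the profile into classes. Let $x_1$ be the lowest ability. If $Q(x_j+1)\le2eW$, stop and set $J=j$. Otherwise let
$$z_j=\max_{y>x_j}\left\{y-\frac{W(y-x_j)}{Q(y)}\right\}, \tag{A.2}$$
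where $y$ ranges over abilities in the profile, and let $x_{j+1}$ be the lowest ability above $z_j$. Taking $y$ to be the next ability after $x_j$ shows that $z_j>x_j$. Also $z_j$ is below the highest ability, so $x_{j+1}$ exists.

Class $j<J$ consists of the abilities in $[x_j,x_{j+1})$, and class $J$ consists of the rest. For $j<J$, put $\delta_j=\log(Q(x_j)/Q(x_{j+1}))$.

**Lemma A.2.** *We have $J\le R-1$ and $\sum_{j<J}\varphi(\delta_j)\le3\lambda+\Lambda(\log N,\log M)$.*

*Proof.* For $j<J$, let $g_j=x_{j+1}-x_j\in[1,M]$ and $r_j=\log(Q(x_j)/(2W))\in(1,\log N]$. If $j+2<J$, then (A.2) with $y=x_{j+2}$ gives
$$g_{j+1}<x_{j+2}-z_j\le\frac{W(g_j+g_{j+1})}{Q(x_{j+2})}.$$
Since $W/Q(x_{j+2})\le1/2$, it follows that $g_{j+1}\le e^{-r_{j+2}}g_j$. Multiplying these inequalities yields
$$\sum_{j=3}^{J-1}r_j\le\log M. \tag{A.3}$$
In particular, $J\le\log M+3\le R-1$.

Fix $\mu>0$. For $3\le j\le J-2$, use Lemma 3.1(1) with $\gamma=\psi(\mu r_j)$. As $D(\gamma)\le\mu r_j$ and $\psi$ is nonincreasing,
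$$\varphi(\delta_j)\le\mu r_j+\psi(\mu r_j)(r_j-r_{j+1})\le\mu r_j+\int_{r_{j+1}}^{r_j}\psi(\mu r)\,dr .$$
At most three other terms remain, and each is at most $\lambda$. Sum, apply (A.3), and take the infimum over $\mu$. ∎

**Lemma A.3.** *If a round starts with $b$ in class $j<J$, then with probability at least $1-\eta$ it has an attendee of a higher class.*

*Proof.* Let $y$ attain the maximum in (A.2). Then $x_j\le b\le z_j<y$, and $Q(y)>W$ because $z_j>x_j$.

Suppose $z_j\ge b+1/e$. The hazard (A.1) at $z=z_j$ is at least
$$aQ(y)\log\frac{y-b}{z_j-b}\ge aQ(y)\frac{y-z_j}{y-b}\ge aQ(y)\frac{y-z_j}{y-x_j}=aW .$$
Anyone who attends before the cutoff reaches $z_j$ has ability above $z_j$.

If instead $z_j<b+1/e$, every attendee has ability above $z_j$. The hazard over the whole round is then at least $aQ(y)\ge aW$. ∎

*Proof of Theorem 1.* Suppose a member of class $J$ attends before round $R$. If he is best, the administrator succeeds with probability $c$. If not, he is rejected with probability $1-c$, and at most $2eW$ members are above him. The next round then has an attendee with probability at least $1-e^{-a}\ge0.9a$. By (M), that attendee is best with conditional probability at least $1/(2eW)$. In both cases the success probability is at least
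$$\beta=\frac{0.9\,a\,c(1-c)}{2eW}.$$

Set $u_J=v_J=\beta$. For $j<J$, define
$$u_j=(1-c)(1-\eta)v_{j+1},\qquad v_j=(1-e^{-\delta_j})u_j+e^{-\delta_j}v_{j+1}.$$
Both sequences are nondecreasing in $j$. If each member of class $k$ is given the value $u_k$, then $v_j$ is the average value of the members in classes $j,\dots,J$.

We claim that if a member of class $j$ attends in round $j$ or earlier, the conditional success probability is at least $u_j$. This holds for $j=J$ because $J<R$. For $j<J$, he is rejected with probability $1-c$, and Lemma A.3 gives an attendee of a higher class with probability at least $1-\eta$. By (M), the conditional expected value of that attendee is at least the average $v_{j+1}$. The claim follows by backward induction.

The first round has an attendee with probability at least $0.9a$. By (M) again, the Poisson game succeeds with probability at least $0.9av_1$. The recursion gives $v_j\ge(1-\eta)e^{-\varphi(\delta_j)}v_{j+1}$, and $(1-\eta)^R\ge1-Re^{-R}\ge0.9$. By Lemmas A.1 and A.2, the original game succeeds with probability at least
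$$\frac{0.9^3\,c(1-c)^4}{2e^2R^{10}}\,e^{-\Lambda(\log N,\log M)},$$
which exceeds the stated bound. ∎

### A.3 Proof of Proposition 4.1

We begin with a framework that also serves for Theorem 2. A *layered prior* consists of numbers $N\ge m_1>\dots>m_J\ge1$ and a random hidden parameter. Applicants receive i.i.d. levels in $\{0,\dots,J\}$, independently of the parameter, with
$$\Pr(\text{level}\ge j)=m_j/N\qquad(1\le j\le J).$$
Given the parameter, each applicant independently draws an ability from a distribution determined by his level. A higher level always has a strictly higher ability.

The abilities are exchangeable, so the guarantee of a plan is at most its success probability under the prior. We generate all acceptance decisions from independent uniform coins drawn in advance.

Fix a plan. Let $P_j$ be the probability that somebody of level at least $j$ attends. Let $S_j$ be the probability that this happens and the first such attendee has level exactly $j$.

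**Lemma A.4.** *For $1\le j<J$, we have $P_{j+1}\le P_j-cS_j$. The success probability is at most*
$$P_J+e^{-m_J}+\frac{m_J}{cN}.$$

*Proof.* On the event defining $S_j$, that first attendee is accepted with probability at least $c$ by (2.1). In that case nobody of a higher level ever attends. This proves the first claim.

Level $J$ is empty with probability at most $e^{-m_J}$. Otherwise, success requires that an applicant of level $J$ attends or is accepted after declining. Let $s_n=\sigma_n(y_1,\dots,y_{n-1},0)$ if the game reaches $n$, and $s_n=0$ if it does not. Given the history, the game ends at $n$ with probability at least $\min\{c,s_n\}\ge cs_n$. Hence $\sum_n \mathrm E s_n\le1/c$. The level of applicant $n$ is independent of $s_n$. So an applicant of level $J$ is accepted after declining with probability at most $m_J/(cN)$. ∎

**Lemma A.5.** *Let $N\ge m_1>\dots>m_J\ge1$. Put $\delta_j=\log(m_j/m_{j+1})$, $\eta=(1-c)^2/(2J)$ and $B_j=\lceil m_j/\eta\rceil$. If $M\ge\prod_{j=1}^J(B_j+1)$, then*
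$$\pi^{\rm cut}(N,M)\le\exp\Big(1-\sum_{j<J}\varphi(\delta_j)\Big)+e^{-m_J}+\frac{m_J}{cN}.$$

*Proof.* Draw independent digits $\omega_j$ uniformly from $\{1,\dots,B_j\}$. Give level $j$ the ability $x_j$, where $x_j-1$ has digits $(\omega_1,\dots,\omega_j,0,\dots,0)$ in the mixed radix system with bases $B_1+1,\dots,B_J+1$. The most significant digit comes first. This is a layered prior.

Fix a cutoff plan, with integer cutoffs $z_n$, and fix $1\le j<J$. Call step $n$ *open* if the game reaches it and nobody of level at least $j$ has attended earlier. At an open step with $z_n\le x_j$, every level from $j$ upward attends. Such an attendee has level exactly $j$ with conditional probability $1-e^{-\delta_j}$. If $z_n>x_J$, none of these levels attends. Thus $S_j\ge(1-e^{-\delta_j})(P_j-E_j)$, where
$$E_j=\frac{m_j}{N}\sum_{n=1}^N\Pr(n\text{ is open},\ x_j<z_n\le x_J).$$
Lemma A.4 now gives
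$$P_{j+1}\le e^{-\varphi(\delta_j)}P_j+E_j. \tag{A.4}$$

To bound $E_j$, split the event according to the highest level $i<j$ that attended before $n$. Take $i=0$ if nobody did, and set $P_0=1$. On the part indexed by $i$, the play before $n$ agrees with an auxiliary play in which all applicants above level $i$ are forced to decline.

The auxiliary play is independent of $\omega_{i+1},\dots,\omega_J$. For $i\ge1$, it has an attendee of level $i$ with probability at most $P_i$, because it agrees with the true play until a higher level attends. Finally, $x_j<z_n\le x_J$ forces the first $j$ digits of $z_n-1$ to be $\omega_1,\dots,\omega_j$. Therefore
$$E_j\le m_j\sum_{i=0}^{j-1}\frac{P_i}{B_{i+1}\cdots B_j}\le\sum_{i=0}^{j-1}P_i\eta^{j-i}.$$

Let $U_0=U_1=1$ and $U_{j+1}=(1+1/J)e^{-\varphi(\delta_j)}U_j$. Since $e^{-\varphi}\ge1-c$, we have $U_i\le(1-c)^{i-j}U_j$ for $i\le j$. If $P_i\le U_i$ for all $i\le j$, then
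$$E_j\le U_j\sum_{k\ge1}\left(\frac{\eta}{1-c}\right)^k\le\frac{1-c}{J}\,U_j,$$
and (A.4) gives $P_{j+1}\le U_{j+1}$. By induction, $P_J\le U_J\le\exp(1-\sum_{j<J}\varphi(\delta_j))$. Apply Lemma A.4. ∎

*Proof of Proposition 4.1.* For $\mu>0$, let $\bar r=\min\{\nu_0,\lambda/\mu\}$ and $h(r)=-D'(\psi(\mu r))$. On $(0,\bar r)$ the function $h$ is continuous, positive and increasing. The substitution $\mu r=D(\gamma)$ gives
$$\int_0^{\bar r}\frac{r}{h(r)}\,dr=\frac1{\mu^2}\int_{\psi(\mu\nu_0)}^cD(\gamma)\,d\gamma .$$
This quantity is continuous in $\mu$ and tends to $0$ as $\mu\to\infty$. It tends to $\infty$ as $\mu\to0$, because $h$ then tends to $0$ uniformly. Choose $\mu$ so that it equals $L_0$. By the equality case of Lemma 3.1(1),
$$\int_0^{\bar r}\frac{\varphi(h(r))}{h(r)}\,dr=\mu L_0+\int_0^{\nu_0}\psi(\mu r)\,dr\ge\Lambda(\nu_0,L_0). \tag{A.5}$$

Fix $0<r'<r''<\bar r$ with $r'\le(1-c)\nu_0$. Define
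$$\log m_1=r''T,\qquad \log m_{j+1}=\log m_j-h\left(\frac{\log m_j}{T}\right),$$
and let $J$ be the last index with $\log m_J\ge r'T$. On $[r',r'']$, the function $h$ is bounded and bounded away from zero. Hence $J=O(T)$, and convergence of Riemann sums gives
$$\frac1{T^2}\sum_{j\le J}\log m_j\to\int_{r'}^{r''}\frac{r}{h(r)}\,dr<L_0,\qquad \frac1T\sum_{j<J}\varphi(\delta_j)\to\int_{r'}^{r''}\frac{\varphi(h(r))}{h(r)}\,dr .$$
Since $\sum_j\log(B_j+1)=\sum_j\log m_j+O(T\log T)$, Lemma A.5 applies for large $T$. Its last two terms are $O(e^{-c\nu_0T})$, and $c\nu_0>\Lambda(\nu_0,L_0)$. Let $T\to\infty$, then let $r'\to0$ and $r''\to\bar r$, and use (A.5). ∎

### A.4 Proof of Theorem 2

Fix $p\in(0,1/2]$ and $m\ge3$, and put
$$\kappa=p^2/2,\qquad K=\lceil m^3/\kappa\rceil,\qquad \ell=\lceil32p^{-6}\log(eKm^2)\rceil .$$
A *random split* is a pair $(u,\omega)$ drawn as follows. Choose $i$ uniformly from $\{1,\dots,\ell\}$ and $u$ uniformly from $\{0,1\}^{i-1}$. Then choose $\omega$ uniformly among the strings in $\{0,1\}^\ell$ that begin with $u1$.

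The following lemma shows that no fixed sequence of invitations can substantially favor the upper side of a random split.

**Lemma A.6.** *Let $(u,\omega)$ be a random split and $\zeta$ an independent random variable with finitely many values. Let $\beta_k(w,\zeta)\in[0,1]$ be given for $w\in\{0,1\}^\ell$ and $1\le k\le K$. Let $\alpha_k(u)$ be the mean of $\beta_k(w,\zeta)$ over $\zeta$ and over an independent uniform $w$ beginning with $u0$.*

*Given $(u,\omega,\zeta)$, perform $K$ independent trials. Trial $k$ is a low hit with probability $\kappa p\alpha_k(u)$, a high hit with probability $\kappa(1-p)\beta_k(\omega,\zeta)$, and a miss otherwise. Then*
$$\Pr(\text{there is a hit and the first is low})\ge p(1-p)\Pr(\text{there is a hit})-m^{-2}.$$

*Proof.* Let $H$ be the probability of a hit, and $H^+$ the probability that there is a hit and the first is high. We must show that $H^+\le(1-p+p^2)H+m^{-2}$.

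*Step 1: continuous time.* Replace trial $k$ by the interval $(k-1,k]$, on which low and high hits arrive at rates equal to their probabilities in that trial. Let $\tilde H^-$ and $\tilde H^+$ be the probabilities that the first hit is low and high, respectively. Put $\tilde H=\tilde H^-+\tilde H^+$.

The total rate $x$ on each interval is at most $\kappa$. The inequalities $1-x\le e^{-x}$ and $1-e^{-x}\ge(1-\kappa)x$, applied given $(u,\omega,\zeta)$, yield
$$\tilde H\le H,\qquad (1-\kappa)H^+\le\tilde H^+. \tag{A.6}$$

*Step 2: the two sides look alike.* Let $w$ be uniform on $\{0,1\}^\ell$ and independent of $\zeta$. Let $\tau\in[0,K]\cup\{\infty\}$ have conditional hazard $\kappa(1-p)\beta_k(w,\zeta)$ on $(k-1,k]$. Put $q=\Pr(\tau\le K)$. If $q=0$ there are no hits, so assume $q>0$.

The mutual information $I(\tau;w)$ is at most the mean relative entropy of the law of $\tau$ given $w$ with respect to any fixed law. Use the law with density $q/K$ on $[0,K]$ and mass $1-q$ at infinity. The conditional densities of $\tau$ are at most $1$, so
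$$I(\tau;w)\le q\log\frac Kq+(1-q)\log\frac1{1-q}\le q\log\frac{eK}{q}.$$

For a prefix $u$, let $f_0$ and $f_1$ be the densities of $\tau$ on $[0,K]$ given that $w$ begins with $u0$ and $u1$, respectively. Put $\Delta=\int_0^K|f_0-f_1|$. Pinsker's inequality, applied to the posterior of the digit after $u$, shows that the information between $\tau$ and that digit, given $u$, is at least
$$\frac14\int_0^K\frac{(f_0-f_1)^2}{f_0+f_1}.$$
By the chain rule, the mean of this information over a random split is $I(\tau;w)/\ell$. Also $\mathrm E\int(f_0+f_1)=2q$. The Cauchy–Schwarz inequality therefore gives
$$\mathrm E\Delta\le q\sqrt{\frac{8\log(eK/q)}{\ell}}\le\frac{p^3}{2}\left(q+m^{-2}\right). \tag{A.7}$$
The last step is immediate for $q\ge m^{-2}$. For smaller $q$ it follows because $q\sqrt{\log(eK/q)}$ is increasing on $(0,1]$.

*Step 3: comparing the first hits.* Condition on $u$, and put $\chi=p/(1-p)\le1$ and $\bar F_b(t)=1-\int_0^tf_b$ for $b=0,1$. The time of the first high hit has density $f_1$. It is independent of the time $\tau'$ of the first low hit.

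The cumulative hazard of $\tau'$ is $\chi$ times the mean cumulative hazard of $\tau$ given the prefix $u0$. Jensen's inequality thus gives $\Pr(\tau'>t)\le\bar F_0(t)^\chi$. Consequently,
$$\Pr(\text{first hit is high}\mid u)\le\int_0^K\bar F_0^\chi f_1\le\int_0^K\bar F_0^\chi f_0+\Delta .$$
Because $\bar F_1(t)\mathbf 1\{t\le K\}$ is nonincreasing, we also have
$$\Pr(\text{first hit is low}\mid u)\ge\int_0^K\bar F_1\,d(1-\bar F_0^\chi)\ge\chi\int_0^K\bar F_0^\chi f_0-\Delta .$$
Averaging over $u$ gives $p\tilde H^+-(1-p)\tilde H^-\le\mathrm E\Delta$, that is,
$$\tilde H^+\le(1-p)\tilde H+\mathrm E\Delta. \tag{A.8}$$

Given $u$, the probability of some hit is at least $1-\bar F_1(K)$. It is also at least $1-\bar F_0(K)^\chi\ge p(1-\bar F_0(K))$. Hence $\tilde H\ge pq$. Now (A.7) and (A.8) give $\tilde H^+\le(1-p+p^2/2)\tilde H+m^{-2}$. By (A.6),
$$H^+\le\tilde H^++\kappa H\le(1-p+p^2)H+m^{-2}.\qquad∎$$

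*Proof of Theorem 2.* Choose $p\in(0,1/2]$ with $(1-p)^2>1-\varepsilon$. For a constant $A$ to be chosen, set
$$m=\min\left\{\kappa N/2,\ \exp\left(\sqrt{\log M}/A\right)\right\}.$$
By enlarging $C$, we may assume $m\ge3$. Put $m_j=m(1-p)^{j-1}$, and let $J$ be the last index with $m_J\ge\log m$. Then $J-1\le p^{-1}\log m$ and $m_J\le2\log m$.

*The prior.* The hidden parameter consists of independent random splits $(u_j,\omega_j)$ for $1\le j<J$. Level $0$ has ability $1$. Every other ability is $2$ plus a binary number made of $J-1$ blocks of $\ell$ digits. We specify these numbers by backward induction on the level.

- Level $J$ has the blocks $\omega_1,\dots,\omega_{J-1}$.
- For $1\le j<J$, level $j$ starts with the blocks $\omega_1,\dots,\omega_{j-1}$. Next comes a fresh uniform block beginning with $u_j0$. The remaining blocks are a fresh independent draw from $G_j$.

Here $G_j$ is the law of blocks $j+1,\dots,J-1$ for an applicant whose level exceeds $j$, averaged over the hidden parameter.

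Higher levels have strictly higher abilities, so this is a layered prior. Its abilities are at most $2^{(J-1)\ell}+1$. For $A$ sufficiently large in terms of $p$, this is at most $\exp(A^2(\log m)^2)\le M$.

*One level.* Fix a plan and $1\le j<J$. Mark every applicant of level at least $j$. Also mark applicants of level $0$ independently, so that the total probability of being marked is $m_j/(\kappa N)$. Since $m\le\kappa N/2$, this is possible, and an applicant is unmarked and of level $0$ with probability at least $1/2$. A marked applicant has level $j$ with probability $\kappa p$, a higher level with probability $\kappa(1-p)$, and level $0$ otherwise.

Consider the auxiliary play in which all marked applicants are forced to decline. Let $A_n$ be the attendance set prescribed by the plan at step $n$ of this play, with $A_n=\emptyset$ after the play ends. Let $\mathcal G$ be generated by the public draw, the acceptance coins, the marks, the splits with index below $j$, and the abilities of the unmarked applicants. Every $A_n$ is $\mathcal G$-measurable.

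Let $Z\in\mathcal G$ be the event that more than $K$ applicants are marked, or that $1\in A_n$ for some marked $n$. The first possibility has probability at most $m^{-2}$ by Markov's inequality.

For the second, note that whenever $1\in A_n$, the auxiliary play ends at $n$ with probability at least $c/2$ given its past. The expected number of such steps is thus at most $2/c$. The mark of applicant $n$ is independent of $A_n$, so
$$\Pr(Z)\le m^{-2}+\frac{2m_j}{c\kappa N}\le m^{-2}+\frac{(1-p)^{j-1}}{c}.$$

Condition on $\mathcal G$, outside $Z$. The true and auxiliary plays agree until the first marked $n$ with $\theta_n\in A_n$. If there is such an applicant, he is the first attendee of level at least $j$. If there is none, no such level attends.

Apply Lemma A.6 to the split $(u_j,\omega_j)$, taking $\zeta$ to be the splits with index above $j$. These splits are independent of $\mathcal G$. The trials are the marked applicants in order, padded with sure misses. If $n$ is the $k$th marked applicant, let $\beta_k(w,\zeta)$ be the probability, given $\zeta$, that an applicant of level above $j$ has ability in $A_n$ once his $j$th block is replaced by $w$.

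By the definition of $G_j$, an applicant of level $j$ has ability in $A_n$ with probability exactly $\alpha_k(u_j)$. So low and high hits correspond to attendees of level $j$ and of higher levels. Averaging the conclusion of the lemma gives
$$S_j\ge p(1-p)\bigl(P_j-\Pr(Z)\bigr)-m^{-2}.$$

*All levels.* Let $\varrho=1-cp(1-p)$ and $\gamma=c(1-p)^2$. Lemma A.4 now yields
$$P_{j+1}\le\varrho P_j+\frac{(1-p)^{j-1}}{c}+2m^{-2}.$$
We have $1/2\le1-p\le\varrho\le(1-p)^\gamma$, where the last inequality uses $-\log(1-p)\le p/(1-p)$. Iterating from $P_1\le1$ gives
$$P_J\le\frac{3J}{c}\varrho^{J-1}+2Jm^{-2}\le\frac{3J}{c}\left(\frac{2\log m}{m}\right)^\gamma+2Jm^{-2}.$$
The other two terms in Lemma A.4 add up to at most $1/m+2\log m/(cm)$. Since $J=O(\log m)$ and $(1-\varepsilon)c<\gamma<1$, the success probability is $O(m^{-(1-\varepsilon)c})$, with a constant depending only on $\varepsilon$ and $c$. Substituting the value of $m$ completes the proof. ∎

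### A.5 Proof of Theorem 4

Write $\nu=\log N$, $L=\log M$ and $T=\min\{\nu,\sqrt L\}$. By Lemma 3.1(2),
$$\Lambda(\nu,L)=T\Lambda(\nu/T,L/T^2)\ge T\Lambda(1,1).$$

We first bound $-\log\pi^{\rm cut}$ from above. If $L\le\nu^3$, then $\log R=O(\log T)$, so Theorem 1 gives $-\log\pi^{\rm cut}\le(1+o(1))\Lambda(\nu,L)$. If $L>\nu^3$, then $\Lambda(\nu,L)=(c-o(1))\nu$ by Lemma 3.1(4), and Proposition 3.1 gives the same conclusion.

For the reverse inequality, it suffices to consider sequences along which $(\nu/T,L/T^2)$ converges to some $(\nu_\infty,L_\infty)\in[1,\infty]^2$. One of the two coordinates is $1$. For every $\varepsilon>0$ there are finite positive $\nu_0<\nu_\infty$ and $L_0<L_\infty$ with
$$\Lambda(\nu_0,L_0)\ge(1-\varepsilon)\limsup\Lambda(\nu/T,L/T^2).$$
This follows from Lemma 3.1(2) if both limits are finite, from Lemma 3.1(3) if $\nu_\infty=\infty$, and from Lemma 3.1(4) if $L_\infty=\infty$. Apply Proposition 4.1 and let $\varepsilon\to0$. The last assertion of the theorem is Lemma 3.1(3). ∎

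## References

Babaioff, M., L. Blumrosen, S. Dughmi and Y. Singer (2011). Posting prices with unknown distributions. *Innovations in Computer Science*, 166–178.

Correa, J., P. Dütting, F. Fischer and K. Schewior (2019). Prophet inequalities for i.i.d. random variables from an unknown distribution. *ACM Conference on Economics and Computation*.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5(3).

Ferguson, T. S. (1989). Who solved the secretary problem? *Statistical Science* 4(3), 282–289.

Gnedin, A. V. (1994). A solution to the game of googol. *Annals of Probability* 22(3), 1588–1595.

Gravin, N., E. Sun and Z. G. Tang (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *IEEE Symposium on Foundations of Computer Science*. arXiv:2204.01418.

Hoefer, M. and K. Schewior (2023). Threshold testing and semi-online prophet inequalities. arXiv:2307.01776.

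Kleinberg, R. and T. Leighton (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *IEEE Symposium on Foundations of Computer Science*.

Lehrer, E. and D. Z. Li (2026). Bayesian sequential search with censored observations. arXiv:2608.14326.

Li, L. and A. A. Toda (2022). Incentivizing hidden types in secretary problem. arXiv:2208.05897.

Moran, S., M. Snir and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32(4), 938–949.
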